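\documentclass[aps,prd,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cD}{\mathcal D}
\newcommand{\ec}{\epsilon_{\mathrm c}}
\newcommand{\eu}{\epsilon_{\mathrm u}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Quantum Detection Boundaries for a Faint Companion of an Extended Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how faint a point companion can be detected from $n$ photons next to an incoherent source of finite size, when all joint quantum measurements are allowed and the detectors are noiseless. For a clear circular or slit aperture and a primary filling a disc of radius $R$, we find the least detectable relative brightness at every separation $s$ beyond a thin layer at the limb, up to a factor polynomial in $\log n$, $R$ and $1/R$. If the profile of the primary is known, this contrast curve has three phases, set by an explicit length $b_n$. It is $n^{-1/2}e^{-(s^2-R^2)/R}$ up to $s=\sqrt{Rb_n}$, is given by an elliptic integral from there to $b_n$, and is $1/n$ beyond $b_n$. If the profile is unknown, the middle phase extends to the limb. One prolate-spheroidal mode sorter attains both curves, to the same accuracy, with no knowledge of the companion. For fixed $R$ and brightness $n^{-\gamma}$, $1/2<\gamma<1$, the critical separation is asymptotic to $(R/2)[2\log n/(eR\log\log n)]^{\gamma}$. Direct imaging needs a power of $n$, and Zernike mode counting loses a factor of at least $2^{1-\gamma}$. For a Gaussian point-spread function and Gaussian sources we obtain the exact quantum counterpart of the Ingster--Donoho--Jin boundary.
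\end{abstract}

\maketitle

\section{Introduction}

A planet beside a star and a weak emitter beside a bright one pose the same question: does a small fraction $\epsilon$ of the light come from somewhere other than the main source? Astronomers report the answer as a contrast curve, which is the least detectable $\epsilon$ as a function of the separation $s$. The quantum limit on this curve is the benchmark for any coronagraph or mode sorter.

For a pointlike primary the limit is understood. Spatial-mode demultiplexing (SPADE)~\cite{Tsang2016} sends all the primary light to one port, so $n$ photons reveal a companion with $\epsilon\sim1/n$~\cite{HuangLupo2021,Deshler2024}. Kariya~\cite{Kariya2026} analyzed this gain at finite $n$ and traced it to an exact mismatch of supports. Once a sorter offset lets the primary reach the monitored port, the Kullback--Leibler function changes from $\epsilon s^2$ to $\epsilon^2s^2$, and the singular invariants that govern the prior-averaged error become those of direct imaging. That work closes by asking how much of the ideal picture remains in realistic models.

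An offset can be corrected, but the size of the primary cannot. The one-photon state of an extended source has full rank, so \emph{no} measurement has an outcome that the primary leaves dark. Guyon et al.~\cite{Guyon2006} identified stellar size as a basic limit on coronagraphs and evaluated throughput bounds numerically. Xin et al.~\cite{Xin2026} recently obtained optimal detection modes for a discretized stellar disc, to leading order in the contrast. To our knowledge, the quantum limit as a joint function of photon number, contrast, separation and source size has not been determined. An expansion in $\epsilon$ cannot give it, because such an expansion does not see the passage from $\epsilon\sim n^{-1/2}$ to $\epsilon\sim1/n$.

In statistics this passage is the subject of sparse mixture detection. Ingster~\cite{Ingster1997} and Donoho and Jin~\cite{DonohoJin2004} found the detection boundary for Gaussian mixtures, and Ref.~\cite{DonohoJin2004} attained it with the higher-criticism test. In the optical problem the measurement must be optimized as well. We reduce that optimization to the extrapolation of band-limited functions, and solve the latter with an explicit potential. The analytic ingredients have a long history. Prolate spheroidal functions go back to Slepian and Pollak~\cite{Slepian} and are used for apodization~\cite{Soummer2003}. Their eigenvalue decay is studied in Refs.~\cite{Widom1964,Bonami2017}, the second of which expresses it through elliptic integrals. Stable extrapolation is studied in Refs.~\cite{Landau1986,Batenkov2019}, the second of which also uses potential theory.

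\medskip
\noindent\textbf{Contributions and scope.}
First, for a clear circular or slit aperture and a primary filling a disc of radius $R$, we determine the quantum contrast curve up to a factor polynomial in $\log n$, $R$ and $1/R$ (Theorem~\ref{thm:main}). We do this both for an unknown brightness profile and, outside a thin layer at the limb, for a known one. The converse covers joint measurements on all photons that are designed for the true companion. The matching receiver is a fixed mode sorter that depends only on the disc.

Second, at fixed $R$ this accuracy is enough to give the critical separation with its exact leading constant. Its order is the same for any bounded aperture with an open transmitting region. The usual PSF-adapted SPADE basis misses the constant. If the profile is unknown and the companion lies in a fixed annulus, the prior-averaged error decays more slowly than every power of $n$.

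Third, for the Gaussian point-spread function (PSF) of Ref.~\cite{Kariya2026} and Gaussian sources, we find the exact detection boundary in the Ingster--Donoho--Jin scaling (Theorem~\ref{thm:gauss}). It lies strictly below the classical one.

Throughout, the light is weak and monochromatic, so that the photons are independent. There are no dark counts and no crosstalk.

\section{Problem setup and the point-source benchmark}

Let $d\in\{1,2\}$ and let the pupil be the unit ball $B\subset\mathbb R^d$. The angular unit is thus the wavelength divided by $\pi$ times the aperture diameter. A photon from the point $y$ has the state
\begin{equation}
\psi_y(\xi)=|B|^{-1/2}e^{-i\xi\cdot y}\in L^2(B).
\end{equation}
The primary is a probability measure $\mu$ on $\cD=\{|y|\le R\}$, with state $\rho_\mu=\int\ket{\psi_y}\bra{\psi_y}\,d\mu(y)$. The companion lies at $x$, with $s=|x|>R$, and has relative brightness $0<\epsilon<1$. We receive $n\ge2$ copies of
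\begin{equation}
H_0:\ \rho_0=\rho_\mu,
\qquad\text{or}\qquad
H_1:\ \rho_1=(1-\epsilon)\rho_0+\epsilon\rho_{\mathrm c},\quad \rho_{\mathrm c}=\ket{\psi_x}\bra{\psi_x}.
\label{eq:hyp}
\end{equation}
A test is any two-outcome measurement on the $n$ photons. Its type-I and type-II errors are $\alpha$ and $\beta$.

We treat two problems. In the \emph{calibrated} problem $\mu$ is known and fills the disc, in the sense that for some $c_0,k>0$,
\begin{equation}
\mu\{y':|y'-y|\le rR\}\ge c_0r^k\qquad(y\in\cD,\ 0<r\le1).
\label{eq:fill}
\end{equation}
The uniform disc satisfies this with $k=d$ and $c_0=2^{-d}$. Profiles that darken like a power of the distance to the limb are also allowed. In the \emph{uncalibrated} problem $\mu$ is an unknown probability measure on $\cD$, and each error is its supremum over $\mu$.

For $R=0$, rejecting $H_0$ when any photon leaves the mode $\psi_0$ gives $\alpha=0$ and $\beta=[1-\epsilon(1-|\langle\psi_0|\psi_x\rangle|^2)]^n$. This is the $1/n$ benchmark. For $R>0$ there is no such test, since $y\mapsto\langle\psi_y|\phi\rangle$ is analytic and vanishes on $\cD$ only if $\phi=0$.

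Along a sequence $n\to\infty$, the companion is \emph{detectable} if the least value of $\alpha+\beta$ tends to $0$, and \emph{undetectable} if it tends to $1$.

\section{Testing quantities and two general criteria}

An \emph{event} is an operator $0\le E\le I$ on one photon. If the event has probability $p$ under $H_0$, its observed frequency resolves changes of size
\begin{equation}
\nu(p):=\sqrt{\max(p,1/n)/n}.
\end{equation}
The two lemmas below show that detection is essentially decided by comparing the companion's signal with $\nu$, one event at a time. They hold for arbitrary states $\rho_0$ and $\rho_{\mathrm c}$.

\begin{lemma}\label{lem:conv}
Suppose that $\epsilon\Tr\rho_{\mathrm c}E\le\kappa\,\nu(\Tr\rho_0E)$ for every event $E$. Then every test of $\rho_0^{\otimes n}$ against $\rho_1^{\otimes n}$ has $\alpha+\beta\ge1-\sqrt{2\kappa\log_2(4n)}$.
\end{lemma}

\begin{proof}
We may assume $\kappa\le1$. Take a one-photon measurement with finitely many outcomes. Let $p_a$, $q_a$ and $p'_a=p_a+\epsilon(q_a-p_a)$ be its probabilities under $\rho_0$, $\rho_{\mathrm c}$ and $\rho_1$. Then
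\begin{equation}
\bigl(\sqrt{p'_a}-\sqrt{p_a}\bigr)^2\le
\begin{cases}
\epsilon^2p_a,& q_a\le p_a,\\
\min(\epsilon q_a,\ \epsilon^2q_a^2/p_a),& q_a>p_a.
\end{cases}
\label{eq:hell}
\end{equation}
We group the outcomes by likelihood ratio, as in classical quantization arguments~\cite{Pensia2024}, and write $p,q$ for the totals of a group.

The group $q_a\le p_a$ contributes at most $\epsilon^2\le\kappa/n$, by the hypothesis with $E=I$. For $0\le l<L:=\lceil\log_2n\rceil$, the group $2^lp_a<q_a\le2^{l+1}p_a$ contributes at most $\min(\epsilon q,2\epsilon^2q^2/p)\le2\kappa/n$. Here the first entry is used if $p\le1/n$ and the second otherwise. The remaining group has $p\le1/n$ and contributes at most $\epsilon q\le\kappa/n$. Hence
\[
1-\sum_a\sqrt{p_ap'_a}\le\kappa(L+1)/n .
\]
The fidelity $\mathcal F=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$ is the infimum of $\sum_a\sqrt{p_ap'_a}$ over such measurements~\cite{Fidelity}, so $1-\mathcal F$ obeys the same bound. Fidelity is multiplicative, and the Fuchs--van de Graaf inequality~\cite{FvdG} gives $1-\alpha-\beta\le\sqrt{1-\mathcal F^{2n}}\le\sqrt{2n(1-\mathcal F)}$.
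\end{proof}

For the other direction, sort the photons in an orthonormal basis $e_1,e_2,\dots$. Let $E_i=\sum_{l\ge i}\ket{e_l}\bra{e_l}$, and let $Y_i$ be the number of photons found with index at least $i$. Let $I_i=[P_i^-,P_i^+]$ be the smallest closed interval containing $\Tr\rho E_i$ for every null state $\rho$. For a simple null it is a point. The \emph{tail test} of level $\alpha$ rejects $H_0$ if
\begin{equation}
\operatorname{dist}(Y_i/n,\,I_i)>i\sqrt{2P_i^+/(n\alpha)}\quad\text{for some }i\ge1.
\label{eq:test}
\end{equation}
This is a weighted form of higher criticism~\cite{DonohoJin2004}. It does not depend on the alternative.

\begin{lemma}\label{lem:test}
The tail test has type-I error at most $\alpha$. If $\operatorname{dist}(\Tr\rho_1E_i,I_i)\ge\kappa\,\nu(P_i^+)$ for some $i$ and $\kappa>0$, its type-II error at $\rho_1$ is at most $8i/(\kappa\sqrt\alpha)$.
\end{lemma}

\begin{proof}
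Under the null, Chebyshev's inequality bounds the probability of the $i$th event in Eq.~\eqref{eq:test} by $\alpha/(2i^2)$, and these numbers sum to less than $\alpha$. For the second claim we may assume $\kappa\ge2i\sqrt{2/\alpha}$, since otherwise the bound exceeds one. Put $P'=\Tr\rho_1E_i$ and $\Delta=\operatorname{dist}(P',I_i)$. Acceptance forces $|Y_i/n-P'|\ge\Delta/2$. This has probability at most $4(P_i^++\Delta)/(n\Delta^2)\le4/\kappa^2+4/\kappa\le8/\kappa$.
\end{proof}

\section{Main results}

\subsection{Hard aperture: the quantum contrast curve}

For $R\le t\le b$ define
\begin{equation}
A(t,b):=2\int_t^b\sqrt{\frac{b^2-y^2}{y^2-R^2}}\,dy,
\label{eq:A}
\end{equation}
and put $A(t,b)=0$ for $t\ge b$. The function $b\mapsto A(R,b)$ increases continuously from $0$ to $\infty$. Let $b_n$ be the solution of
\begin{equation}
A(R,b_n)=\log n .
\end{equation}
The uncalibrated and calibrated contrast curves are
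\begin{equation}
\eu(s):=\frac{e^{A(s,b_n)}}{n},
\qquad
\ec(s):=
\begin{cases}
n^{-1/2}\,e^{-(s^2-R^2)/R}, & R<s\le\sqrt{Rb_n},\\[2pt]
n^{-1}\,e^{A(s,b_n)}, & \sqrt{Rb_n}\le s\le b_n,\\[2pt]
n^{-1}, & s\ge b_n .
\end{cases}
\label{eq:curves}
\end{equation}
Both are continuous and nonincreasing in $s$. We measure accuracy in powers of
\begin{equation}
\Lambda:=2+\log n+R+1/R .
\end{equation}

Let $\bar\rho$ be the state of the uniform disc. The \emph{prolate sorter} measures in the eigenbasis $e_1,e_2,\dots$ of $\bar\rho$ formed by the prolate spheroidal functions on $B$~\cite{Slepian}, ordered by eigenvalue, $\lambda_1\ge\lambda_2\ge\cdots$.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $s>R>0$ and $0<\epsilon<1$.

\noindent\textup{(a)} Every test on the $n$ photons, even one designed for the true $(\epsilon,x)$, satisfies
\begin{equation}
\alpha+\beta\ge1-\Lambda^{C}\sqrt{\epsilon/\ec(s)}\quad\text{(calibrated)},
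\qquad
\alpha+\beta\ge1-2\epsilon/\eu(s)\quad\text{(uncalibrated)}.
\end{equation}
Here $C$ depends only on the constants in Eq.~\eqref{eq:fill}.

\noindent\textup{(b)} Let $0<\alpha<1$. The prolate sorter followed by the tail test of level $\alpha$ has
\begin{equation}
\beta\le\frac{\Lambda^{C}}{\sqrt\alpha}\,\frac{\ec(s)}{\epsilon}\quad\text{(calibrated, if }s\ge R+1/\Lambda\text{)},
\qquad
\beta\le\frac{\Lambda^{C}}{\sqrt\alpha}\,\frac{\eu(s)}{\epsilon}\quad\text{(uncalibrated)}.
\end{equation}
Here $C$ is an absolute constant. The uncalibrated bound also holds if the companion's light is distributed arbitrarily over $\{|x|\ge s\}$.
\end{theorem}

The proof is in Appendices~\ref{app:pot} and~\ref{app:main}. Its mechanism is a trade-off. Up to powers of $\Lambda$, an event that passes a fraction $e^{-A(R,b)}$ of the primary can pass a fraction $e^{-A(s,b)}$ of the companion, and no more. Thus $b$ is the radius out to which the field must be dimmed in order to darken the disc that much. Comparing signal with noise leads to
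\begin{equation}
\ec(s)=\min_{R\le b\le b_n}n^{-1/2}\exp\!\left[A(s,b)-\tfrac12A(R,b)\right],
\qquad\text{attained at } b=\min(s^2/R,\ b_n).
\label{eq:min}
\end{equation}

In the first phase the best event contains many primary photons, and their mean must be subtracted. In the other two it contains only a few. This explains why knowing the profile gains at most a power of $\Lambda$ beyond $s=\sqrt{Rb_n}$. When $R$ and $s$ are fixed multiples of $\log n$, both curves are exact powers of $n$, because $A$ is homogeneous of degree one in $(R,t,b)$. Theorem~\ref{thm:main} then gives a sharp boundary for the exponent of $\epsilon$.

\paragraph*{Relation to misalignment.}
Suppose that the whole scene suffers an unknown offset, or independent pointing jitter, of size at most $\theta$, with $s>R+2\theta$. The uncalibrated bound in part~(b) then applies with $R+\theta$ and $s-\theta$ in place of $R$ and $s$. In this range the receiver has no blind separation of the kind found in Ref.~\cite{Kariya2026}.

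\subsection{A primary of fixed size: critical separation and prior-averaged error}

In this subsection $R$ is fixed and $n\to\infty$. In the calibrated problem $\mu$ is fixed too. The proofs are in Appendix~\ref{app:fixed}.

\begin{corollary}\label{cor:sep}
Let $\epsilon=n^{-\gamma}$, with $1/2<\gamma<1$ in the calibrated problem and $0<\gamma<1$ in the uncalibrated one. Put
\begin{equation}
s_n:=\frac R2\left(\frac{2\log n}{eR\log\log n}\right)^{\gamma}.
\end{equation}
For each fixed $0<t<1$, the companion is undetectable if $R<s\le ts_n$, and the prolate sorter detects it if $s\ge s_n/t$.
\end{corollary}

The order of $s_n$ does not depend on the geometry. The next statement includes obstructed and segmented apertures.

\begin{corollary}\label{cor:any}
Let the pupil function have bounded support, with modulus bounded below on some ball. Let the primary be known and compactly supported, and let it dominate a positive multiple of Lebesgue measure on some ball. Let $\epsilon=n^{-\gamma}$ with $1/2<\gamma<1$. Then there are $c_1,c_2>0$ such that a companion outside the primary is undetectable for $s\le c_1(\log n/\log\log n)^\gamma$ and detectable for $s\ge c_2(\log n/\log\log n)^\gamma$.
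\end{corollary}

We return to the clear aperture and compare two standard receivers. PSF-adapted SPADE counts photons in the Legendre modes for $d=1$ and in the complex Zernike modes for $d=2$.

\begin{proposition}\label{prop:std}
Consider the calibrated problem with $\epsilon=n^{-\gamma}$ and $1/2<\gamma<1$. The least value of $\alpha+\beta$ tends to $1$ for direct imaging if $s=o(n^{(2\gamma-1)/(d+1)})$. It tends to $1$ for PSF-adapted SPADE if $s\le t\,2^{1-\gamma}s_n$ with fixed $t<1$.
\end{proposition}

Since $s_n\propto R^{1-\gamma}$, a sorter designed for a point source does no better than the optimal one would do for a primary of twice the radius.

Finally we turn to the prior-averaged error studied in Ref.~\cite{Kariya2026}. Give $(\epsilon,x)$ a prior whose density is supported on $(0,\epsilon_1)\times\{s_1\le|x|\le s_2\}$ and bounded above and below there, with $R<s_1<s_2$. Let $\bar\beta_n$ be the least prior average of $\beta$ over tests of a fixed level $0<\alpha<1$. In the uncalibrated problem the supremum over $\mu$ is taken before averaging.

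\begin{corollary}\label{cor:prior}
In the calibrated problem, $-\log\bar\beta_n=\frac12\log n+O(\log\log n)$. In the uncalibrated problem,
\begin{equation}
-\log\bar\beta_n=(1+o(1))\,\arccosh(s_1/R)\,\frac{\log n}{\log\log n}.
\end{equation}
\end{corollary}

So with an unknown profile, however small the disc, no measurement achieves a decay $n^{-\lambda}$ with $\lambda>0$.

\subsection{Gaussian case: a quantum Ingster--Donoho--Jin boundary}

Now let $d=1$ and take the image-plane amplitude $\psi(y)=(2\pi\sigma^2)^{-1/4}e^{-y^2/4\sigma^2}$. In Eq.~\eqref{eq:hyp}, let $\rho_0$ come from the known profile $\mathcal N(0,R^2)$ with $R>0$, and let $\rho_{\mathrm c}$ come from $\mathcal N(s,R_{\mathrm c}^2)$ with $0\le R_{\mathrm c}\le R$. The case $R_{\mathrm c}=0$ is a point companion. The case $R_{\mathrm c}=R$ describes two point sources under Gaussian jitter. Define $g>0$ and $\vartheta\le1$ by
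\[
\sinh g=\sigma/R,\qquad \vartheta=(\sigma^2+R_{\mathrm c}^2)/(\sigma^2+R^2).
\]

\begin{theorem}\label{thm:gauss}
Fix $\sigma,R,R_{\mathrm c}$, $r>0$ and $1/2<\gamma<1$. Let $\epsilon=n^{-\gamma}$ and $s^2=2r(\sigma^2+R^2)\log n$, and put
\begin{equation}
r_{\mathrm Q}(\gamma):=\max_{1-\gamma\le h\le1/2}(h-1+\gamma)\left(\frac{\tanh g}{\tanh hg}-\vartheta\right).
\label{eq:rQ}
\end{equation}
If $r<r_{\mathrm Q}(\gamma)$, the companion is undetectable. If $r>r_{\mathrm Q}(\gamma)$, it is detected by the tail test in the Hermite--Gaussian basis whose width parameter is $w=[\sigma^2(\sigma^2+R^2)]^{1/4}$ instead of $\sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The boundary for direct imaging~\cite{Ingster1997,DonohoJin2004,CaiJengJin2011} is Eq.~\eqref{eq:rQ} with $\tanh g/\tanh hg$ replaced by $1/h$. Since $\tanh hg>h\tanh g$, the quantum boundary is strictly lower for every $R$. For $\vartheta=1$ and $R/\sigma\to\infty$ it tends to the familiar curve, equal to $\gamma-1/2$ for $\gamma\le3/4$ and to $(1-\sqrt{1-\gamma})^2$ beyond.

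\section{Conclusion}

A primary of finite size removes the support mismatch for every receiver. At fixed separation and with a known profile, this restores the $n^{-1/2}$ scaling that Ref.~\cite{Kariya2026} found for a misaligned sorter. The advantage of mode sorting nevertheless remains. It appears first as the factor $e^{-(s^2-R^2)/R}$, then as a second phase in which calibration is unnecessary. The point-source scaling returns at the separation $b_n$, which for fixed $R$ is about $\log n/(2\log\log n)$. A single passive sorter covers all three phases.

We have not optimized the power of $\Lambda$. It can matter at practical photon numbers, and it makes Theorem~\ref{thm:main} imprecise when $R$ scales as a power of $n$. Finding the exact prefactor is open. So is the contrast curve in the presence of crosstalk~\cite{Gessner2020} or background light, which limit how dark the disc can be made.

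\appendix

\section{The potential and band-limited extrapolation}\label{app:pot}

Below, $C$ and $c$ denote positive constants that may change from line to line. Since $\Lambda\ge4$, constant factors can be absorbed into $\Lambda^C$. For a bounded Hermitian operator $O$ we write $F_O(y)=\bra{\psi_y}O\ket{\psi_y}$, and we put $\hat x=x/s$.

\begin{lemma}\label{lem:id}
For $b\ge R$,
\begin{equation}
\tfrac12A(R,b)-A(\sqrt{Rb},b)=b-R.
\label{eq:id}
\end{equation}
Moreover $b_n\le R+\frac12\log n$, and Eq.~\eqref{eq:min} holds.
\end{lemma}

\begin{proof}
Let $b>R$. On $[R,b]$ put $G(y)=(b^2+R^2-y^2-R^2b^2/y^2)^{1/2}$ and $dm=dy/(yG(y))$. Then $A(t,b)=2\int_t^b(b^2-y^2)\,dm$. The involution $y\mapsto Rb/y$ preserves $m$ and exchanges $[R,\sqrt{Rb}]$ with $[\sqrt{Rb},b]$. The left side of Eq.~\eqref{eq:id} therefore equals
\[
\int_R^{\sqrt{Rb}}\left(\frac{R^2b^2}{y^2}-y^2\right)dm=\int_R^{\sqrt{Rb}}G'(y)\,dy=b-R .
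\]
In particular $A(R,b)\ge2(b-R)$, which bounds $b_n$.

Let $\Phi(b)=A(s,b)-\frac12A(R,b)$. It decreases for $b\le s$. For $b>s$ we have $\Phi'(b)=b\,(m[s,b]-m[R,s])$, which by the same involution has the sign of $\sqrt{Rb}-s$. So the minimum over $[R,b_n]$ is at $\min(s^2/R,b_n)$. Finally, Eq.~\eqref{eq:id} gives $\Phi(s^2/R)=-(s^2-R^2)/R$, and $n^{-1/2}e^{\Phi(b_n)}=\eu(s)$ by the definition of $b_n$.
\end{proof}

\paragraph*{The potential.}
Fix $b>R$. On the upper half-plane let
\[
W(z)=\sqrt{\frac{z^2-b^2}{z^2-R^2}},\qquad v(z)=\operatorname{Im}\int_b^zW(z')\,dz',
\]
with the branch $W\to1$ at infinity. Extend $v$ continuously to $\mathbb C$ by $v(\bar z)=v(z)$. On the real axis, the boundary values of $W$ are positive for $|t|<R$ and for $|t|>b$. They equal $i|W|$ on $(R,b)$ and $-i|W|$ on $(-b,-R)$. This has three consequences.

\begin{enumerate}
\item[(P1)] For real $t$, $v(t)=-\frac12A(\max(|t|,R),b)$.
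\item[(P2)] The distributional Laplacian of $v$ is the measure $2\operatorname{Re}W(t)\,dt\ge0$ on the real axis. (The four branch points carry no mass, as $v$ is continuous.) So $v$ is subharmonic on $\mathbb C$ and harmonic on
$\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\le R\text{ or }|t|\ge b\}$.
\item[(P3)] Since $W=1+O(z^{-2})$, the function $v-|\operatorname{Im}z|$ is bounded. It is harmonic in each half-plane and nonpositive on the real axis, so $v\le|\operatorname{Im}z|$.
\end{enumerate}

\begin{lemma}\label{lem:upper}
Let $\|O\|\le1$ and $M=\max_{\cD}|F_O|$. For every $b\ge R$,
\[
|F_O(x)|\le e^{-A(s,b)}\max\bigl(1,\ Me^{A(R,b)}\bigr).
\]
\end{lemma}

\begin{proof}
The claim is trivial if $b\le s$, so let $b>s$. The function $f(z)=\bra{\psi_{\bar z\hat x}}O\ket{\psi_{z\hat x}}$ is entire, and $|f(z)|\le e^{2|\operatorname{Im}z|}$ because the pupil lies in $B$. By (P2) and (P3), $\log|f|-2v$ is subharmonic and bounded above on $\Omega$. By (P1), at each finite boundary point it is at most $\log\max(1,Me^{A(R,b)})$. For a subharmonic function bounded above on a domain with nonpolar boundary, one boundary point may be ignored in the maximum principle~\cite[Theorem~3.6.9]{Ransford}. So the same bound holds at $z=s$.
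\end{proof}

The next lemma shows that this bound is attained up to a power of $\Lambda$.

\begin{lemma}\label{lem:mode}
For $R<b\le b_n$ there is a vector $\phi$ with
\[
\|\phi\|\le1,\qquad \max_{y\in\cD}|\langle\psi_y|\phi\rangle|^2\le e^{-A(R,b)},\qquad |\langle\psi_x|\phi\rangle|^2\ge\Lambda^{-C}e^{-A(s,b)} ,
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\delta=\min(1,R/b^2)$. Since $b\le\Lambda$ by Lemma~\ref{lem:id}, $\delta\ge\Lambda^{-3}$. From $|W|^2\le1+b^2/|z^2-R^2|$ we get
\[
|\nabla v|\le1+bR^{-1/2}\bigl(|z-R|^{-1/2}+|z+R|^{-1/2}\bigr).
\]
Integrating along a segment shows that $|v(z)-v(z')|\le\delta+4b\sqrt{2\delta/R}\le7$ whenever $|z-z'|\le\delta$. The subharmonic function $V=(1-1/\Lambda)v$ has the same property.

We use H\"ormander's theorem~\cite[Theorem~4.4.2]{Hormander} in one variable. If $V$ is subharmonic on $\mathbb C$ and $\int|U|^2e^{-2V}<\infty$, then $\bar\partial u=U$ has a solution with
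\[
\int|u|^2e^{-2V}(1+|z-s|^2)^{-2}\le\int|U|^2e^{-2V}.
\]
Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|z-s|\le\delta/2$ and to $0$ for $|z-s|\ge\delta$, with $|\nabla\zeta|\le C/\delta$. Take $U=\bar\partial\zeta/(z-s)$. Then $f=\zeta-(z-s)u$ is entire. Since $u$ is holomorphic near $s$, we have $f(s)=1$. Also
\[
\int|f|^2e^{-2V}(1+|z-s|^2)^{-3}\le C\delta^{-2}e^{-2V(s)} .
\]
The mean-value inequality for $|f|^2$ on discs of radius $\delta$ gives
\begin{equation}
|f(z)|\le C\delta^{-2}(1+|z-s|)^3e^{V(z)-V(s)}.
\label{eq:fbound}
\end{equation}
By (P3) and the Paley--Wiener--Schwartz theorem, the Fourier transform of $f$ on the real axis is supported in $[-1+1/\Lambda,\,1-1/\Lambda]$.

Fix a Schwartz function $\omega$ on $\mathbb R^d$ with $\omega(0)=1$ and Fourier transform supported in $B$. The function
\[
\tilde f(y)=f(y\cdot\hat x)\,\omega\bigl((y-x)/\Lambda\bigr)
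\]
has Fourier transform supported in $B$, and $\tilde f(x)=1$. On the real axis $-\frac12\log n\le v\le0$, so $v\le V\le\min(0,v+\frac12)$ there. Equation~\eqref{eq:fbound} and (P1) now give
\[
\|\tilde f\|_2\le\Lambda^Ce^{A(s,b)/2},\qquad \max_\cD|\tilde f|\le\Lambda^Ce^{[A(s,b)-A(R,b)]/2}.
\]
By Plancherel's theorem, $\tilde f(y)=\langle\psi_y|\tilde\phi\rangle$ for a vector with $\|\tilde\phi\|\le C\|\tilde f\|_2$. Take $\phi=\Lambda^{-C'}e^{-A(s,b)/2}\tilde\phi$ with $C'$ large.
\end{proof}

The last lemma relates averages over the disc to maxima, and bounds the number of modes that matter.

\begin{lemma}\label{lem:avg}
Let $N\ge15R$ be a positive integer. If $\mu$ satisfies Eq.~\eqref{eq:fill}, then for every event $E$,
\begin{equation}
\max_\cD F_E\le3c_0^{-1}(4N^2)^k\,\Tr\rho_\mu E+8e^{-N}.
\label{eq:avg}
\end{equation}
The eigenvalues of $\bar\rho$ satisfy $\sum_{l>N^2}\lambda_l\le e^{-2N}$.
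\end{lemma}

\begin{proof}
The $N$th derivative of $F_E$ along any unit direction is at most $2^N$ in modulus. On $\cD$, therefore, $F_E$ differs from its Taylor polynomial $T$ of degree $N-1$ by at most $(2R)^N/N!\le e^{-N}$. Let $M=F_E(y_0)$ be the maximum on $\cD$. We may assume $M>8e^{-N}$, so that $\max_\cD|T|\le9M/8$. Markov's inequality on a ball~\cite{Kellogg} gives $|\nabla T|\le(N^2/R)\max_\cD|T|$ on $\cD$. At points of $\cD$ within $R/(4N^2)$ of $y_0$ we then have $F_E\ge M-M/4-9M/32\ge M/3$. Integrating $F_E\ge0$ against $\mu$ proves Eq.~\eqref{eq:avg}.

For $y\in\cD$, the vector $\psi_y$ is within $R^N/N!\le e^{-N}$ of the space of polynomials in $\xi$ of degree less than $N$. This space has dimension at most $N^2$, and $\bar\rho$ has weight at most $e^{-2N}$ outside it. The top $N^2$ eigenvectors capture at least as much weight as any such space.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

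Unless stated otherwise we take $N=\lceil15\Lambda\rceil$ in Lemma~\ref{lem:avg}, so that $e^{-N}\le1/n$.

\subsection*{Converse, calibrated problem}

Let $E$ be an event and put $p=\max(\Tr\rho_\mu E,1/n)$. Choose $b\in[R,b_n]$ with $e^{-A(R,b)}=p$. Lemma~\ref{lem:avg} gives $\max_\cD F_E\le\Lambda^Cp$. Lemma~\ref{lem:upper} and Eq.~\eqref{eq:min} then give
\[
F_E(x)\le\Lambda^Ce^{-A(s,b)}\le\Lambda^C\sqrt{p/n}\,/\ec(s).
\]
Apply Lemma~\ref{lem:conv} with $\kappa=\Lambda^C\epsilon/\ec(s)$.

\subsection*{Converse, uncalibrated problem}

We construct two nearly indistinguishable scenes by duality, a device familiar from functional estimation~\cite{PolyanskiyWu}. Put $q=e^{-A(s,b_n)}$, so that $\eu(s)=1/(nq)$. We may assume $2\epsilon nq\le1$.

Consider the operators $\rho_\tau$, where $\tau$ is a real signed measure on $\cD$ of total variation $\|\tau\|\le nq$. They form a convex set that is compact in trace norm. If $\rho_{\mathrm c}$ were at distance more than $q$ from this set, the Hahn--Banach theorem would give a Hermitian $O$ with $\|O\|\le1$ and
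\[
F_O(x)>q+nq\max_\cD|F_O| .
\]
This contradicts Lemma~\ref{lem:upper} at $b=b_n$. So some such $\tau$ has $\|\rho_{\mathrm c}-\rho_\tau\|_1\le q$, and its total mass is within $q$ of $1$. After adding a multiple of the point mass $\delta_0$, we have
\[
\tau(\cD)=1,\qquad\|\tau\|\le(n+1)q,\qquad\|\rho_{\mathrm c}-\rho_\tau\|_1\le2q .
\]
Write $\tau=\tau^+-\tau^-$ and put $a=1-\epsilon\tau^+(\cD)\ge0$. Then
\[
\mu_0=\epsilon\tau^++a\delta_0,\qquad \mu_1=(\epsilon\tau^-+a\delta_0)/(1-\epsilon)
\]
are probability measures on $\cD$. The alternative state with primary $\mu_1$ differs from the null state with primary $\mu_0$ by $\epsilon(\rho_{\mathrm c}-\rho_\tau)$. Their $n$th tensor powers differ by at most $2n\epsilon q$ in trace norm. Hence $\alpha+\beta\ge1-n\epsilon q$, which implies the claim.

\subsection*{Performance of the prolate sorter}

Write $q_l=\bra{e_l}\rho_{\mathrm c}\ket{e_l}$, $Q_i=\Tr\rho_{\mathrm c}E_i$ and $M_i=\max_\cD F_{E_i}$. In the calibrated problem take $b=\min(s^2/R,b_n)$ and $\epsilon_*=\ec(s)$. In the uncalibrated problem take $b=b_n$ and $\epsilon_*=\eu(s)$. With $p=e^{-A(R,b)}\ge1/n$ and $q=e^{-A(s,b)}$, both cases satisfy
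\begin{equation}
\epsilon_*=\sqrt{p/n}\,/q .
\label{eq:estar}
\end{equation}

\paragraph*{Finding a good tail.}
Expand the vector of Lemma~\ref{lem:mode} as $\phi=\sum_l\phi_le_l$. Since $\bra\phi\bar\rho\ket\phi\le p$, we have $\sum_l|\phi_l|^2(1+\lambda_l/p)\le2$. The Cauchy--Schwarz inequality gives
\begin{equation}
\sum_l\frac{q_l}{1+\lambda_l/p}\ge\Lambda^{-C}q .
\label{eq:cs}
\end{equation}
This is linear in $\rho_{\mathrm c}$, and $A(\cdot,b)$ is nonincreasing. So it also holds for a companion distributed over $\{|x|\ge s\}$.

For $l\le N^2$ we bound $q_l$ by $Q_l$. The remaining terms sum to at most $Q_{N^2+1}$, and $\lambda_{N^2+1}\le p$ by Lemma~\ref{lem:avg}. Hence some $i\le N^2+1$ satisfies $Q_i\ge\Lambda^{-C}q(1+\lambda_i/p)$. Next, $\Tr\bar\rho E_i\le N^2\lambda_i+1/n$. Equation~\eqref{eq:avg} for the uniform disc then gives $M_i\le\Lambda^C(\lambda_i+p)$. Therefore
\begin{equation}
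Q_i\ge\Lambda^{-C}q\max(1,M_i/p),\qquad i\le\Lambda^C.
\label{eq:good}
\end{equation}
Put $\kappa=\Lambda^{-C}\epsilon/\epsilon_*$, with the constant of Eq.~\eqref{eq:good}. We may assume $\kappa\ge2$, since otherwise the claimed bounds are trivial. By Eq.~\eqref{eq:estar},
\begin{equation}
\epsilon Q_i\ge\kappa\sqrt{p/n}\,\max(1,M_i/p)\ge\kappa\,\nu(M_i).
\label{eq:signal}
\end{equation}

\paragraph*{Uncalibrated problem.}
Here $P_i^+=M_i$ and $p=1/n$, so the middle term of Eq.~\eqref{eq:signal} is at least $2M_i$. For every primary,
\[
\Tr\rho_1E_i-P_i^+\ge\epsilon Q_i-M_i\ge\tfrac12\epsilon Q_i\ge\tfrac12\kappa\,\nu(P_i^+).
\]
Lemma~\ref{lem:test} gives the claim.

\paragraph*{Calibrated problem.}
Write $p_l=\bra{e_l}\rho_\mu\ket{e_l}$ and $P_i=\Tr\rho_\mu E_i\le M_i$. The distance in Lemma~\ref{lem:test} is $\epsilon|Q_i-P_i|$. If $Q_i\ge2P_i$, it is at least $\frac12\kappa\,\nu(P_i)$ and we are done.

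Otherwise $Q_i<2M_i$. Equation~\eqref{eq:good} then gives $q\le\Lambda^Cp$, and Eq.~\eqref{eq:estar} gives $\ec(s)\ge\Lambda^{-C}n^{-1/2}$. As $\nu\le n^{-1/2}$, the claim will follow from Lemma~\ref{lem:test} once we find $j\le\Lambda^C$ with
\begin{equation}
|Q_j-P_j|\ge\Lambda^{-C}.
\label{eq:fall}
\end{equation}

The prolate functions are smooth on the closed ball. They are eigenfunctions, with real eigenvalues $\chi_l$, of the operator~\cite{Slepian,Zhang2020}
\[
\mathcal L=-\nabla\cdot(I-\xi\xi^{\mathsf T})\nabla+R^2|\xi|^2 .
\]
This operator is symmetric on smooth functions, because $(I-\xi\xi^{\mathsf T})\xi=0$ on $\partial B$. Consequently
\[
\sum_l\chi_l|\langle e_l|\psi_y\rangle|^2=\langle\psi_y|\mathcal L\psi_y\rangle=\frac{(d+1)|y|^2+dR^2}{d+2},
\qquad
\sum_l\chi_l^2|\langle e_l|\psi_y\rangle|^2=\|\mathcal L\psi_y\|^2\le C(1+|y|^2+R^2)^2 .
\]
Put $\eta=\sum_l|q_l-p_l|$. By the Cauchy--Schwarz inequality,
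\[
\tfrac23(s^2-R^2)\le\sum_l\chi_l(q_l-p_l)\le\Bigl[\sum_l\chi_l^2(q_l+p_l)\Bigr]^{1/2}\sqrt\eta\le C(1+s^2)\sqrt\eta .
\]
The ratio $(s^2-R^2)/(1+s^2)$ increases with $s$, and $s\ge R+1/\Lambda$. So $\eta\ge\Lambda^{-C}$.

Now use Lemma~\ref{lem:avg} for the uniform disc with $N=\lceil C_1\Lambda\rceil$. For a large absolute constant $C_1$, its two assertions give $P_{N^2+1}\le M_{N^2+1}\le Ce^{-N}\le\eta/4$. Since $q_l-p_l=(Q_l-P_l)-(Q_{l+1}-P_{l+1})$,
\[
\eta\le(2N^2+1)\max_{j\le N^2+1}|Q_j-P_j|+2P_{N^2+1}.
\]
This proves Eq.~\eqref{eq:fall} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Asymptotics for a primary of fixed size}\label{app:fixed}

Substituting $y^2=b^2-(b^2-R^2)\sin^2\varphi$ gives $A(R,b)=2b(\mathrm K-\mathrm E)$, where $\mathrm K$ and $\mathrm E$ are the complete elliptic integrals with complementary modulus $R/b$. As $b\to\infty$, $\mathrm K=\log(4b/R)+o(1)$ and $\mathrm E\to1$. Hence
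\begin{equation}
\log n=2b_n\left[\log\frac{4b_n}{eR}+o(1)\right],\qquad b_n\sim\frac{\log n}{2\log\log n},\qquad\log\Lambda=o(b_n).
\label{eq:bn}
\end{equation}
For $s\le b_n$, the inequality $0\le b_n-\sqrt{b_n^2-y^2}\le y^2/b_n$ gives
\begin{equation}
-\log\eu(s)=A(R,b_n)-A(s,b_n)=2b_n\arccosh(s/R)+O(s^2/b_n).
\label{eq:eu}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Let $s=t's_n$ with $t'>0$ fixed. By Eq.~\eqref{eq:bn}, $2s_n/R\sim[4b_n/(eR)]^\gamma$. In particular $s\to\infty$ and $s=o(b_n)$. Equations~\eqref{eq:bn} and~\eqref{eq:eu} give
\begin{equation}
\log\bigl(\epsilon/\eu(s)\bigr)=2b_n[\log t'+o(1)] .
\label{eq:margin}
\end{equation}
If $\gamma>1/2$, then $s>\sqrt{Rb_n}$ for large $n$, so $\ec(s)=\eu(s)$. Take $t'=t$ and $t'=1/t$, use the monotonicity of both curves, and apply Theorem~\ref{thm:main}, with $\alpha=1/\Lambda$ in part~(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
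The states are now $\psi_y(\xi)=a(\xi)e^{-i\xi\cdot y}$ with $\|a\|_2=1$. The calibrated converse rests on Lemma~\ref{lem:upper} and Eq.~\eqref{eq:avg}. These need only that $a$ be supported in $B$ and that Eq.~\eqref{eq:fill} hold, and they allow $\mu$ to have mass outside $\cD$. Both conditions hold after rescaling the angles and centering $\cD$ on the given ball. The converse part of Corollary~\ref{cor:sep} then gives $c_1$.

For $c_2$, suppose $|a|\ge c$ on a ball $B'$, and apply the pupil filter $c\,\mathbf 1_{B'}/a$. It transmits each photon with probability $c^2|B'|$, whatever its origin. A transmitted photon has the state of the clear aperture $B'$. With probability tending to one, at least $c^2|B'|n/2$ photons are transmitted. Apply the uncalibrated part of Theorem~\ref{thm:main}(b) to that many, with a disc containing the primary. The margin in Eq.~\eqref{eq:margin} absorbs the constant change in photon number.
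\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:std}]
It suffices to show that the squared Hellinger distance between the one-photon outcome laws is $o(1/n)$.

For direct imaging, the image of a point source at distance $r$ from its center is proportional to $J_{d/2}(r)^2/r^d$. For large $r$ this is a constant times $r^{-d-1}[\cos^2(r-r_0)+O(1/r)]$, with a fixed phase $r_0$. So the companion's image obeys $q(y)\le C(1+|y-x|)^{-d-1}$. For each large $|y|$, the disc $\cD$ contains a ball of fixed radius on which $\cos^2(|y-y'|-r_0)\ge c$. By Eq.~\eqref{eq:fill}, the primary's image obeys $p(y)\ge c(1+|y|)^{-d-1}$ there. For bounded $y$ the same holds because $p$ is positive and continuous. The squared Hellinger distance is thus at most
\[
\epsilon^2\int q^2/p\le C\epsilon^2(1+s)^{d+1}=o(1/n).
\]

For SPADE, each mode of degree $j$ receives from a source at $y$ the probability $c_jJ_{j+d/2}(|y|)^2/|y|^d$, where $c_j=\pi(j+\frac12)$ for $d=1$ and $c_j=4(j+1)$ for $d=2$. There are $(j+1)^{d-1}$ such modes, and the degree is a sufficient statistic. Let $p_j,q_j$ be its laws under $\rho_0,\rho_{\mathrm c}$, and put $a_j(r)=(r/2)^{2j}/j!^2$.

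We have $|J_m(r)|\le(r/2)^m/\Gamma(m+1)$, and the ratio of the two sides tends to $1$ as $m\to\infty$, uniformly for $0<r\le R$. Together with Eq.~\eqref{eq:fill} at a point of the limb, with radius $R/(j+2)$, this gives
\[
q_j\le Ca_j(\bar s),\qquad p_j\ge c(j+2)^{-k}a_j(R),\qquad\text{where }\bar s=t\,2^{1-\gamma}s_n .
\]
(For the finitely many small $j$, the second bound holds because $p_j>0$.)

Let $J$ be the largest index with $a_J(R)\ge1/n$. Stirling's formula gives $\log n=2J\log[2J/(eR)]+O(\log J)$. Hence $J\sim b_n$ and $\bar s/R\sim t[2J/(eR)]^\gamma$, and
\[
a_J(R)=e^{o(J)}/n,\qquad \epsilon\,a_J(\bar s)=t^{2J}e^{o(J)}a_J(R).
\]
Since $\bar s=o(J)$, the sequence $a_j(\bar s)$ decreases at least geometrically for $j\ge J$. Since $\gamma>1/2$, we have $\bar s^2/J\to\infty$, so $a_j(\bar s)^2/a_j(R)=a_j(\bar s^2/R)$ increases for $j\le J$. By Eq.~\eqref{eq:hell}, the squared Hellinger distance is at most
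\[
\epsilon^2+\sum_{j\le J}\epsilon^2q_j^2/p_j+\sum_{j>J}\epsilon q_j\le\epsilon^2+t^{2J}e^{o(J)}/n=o(1/n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
Let $\epsilon_*$ be $\ec$ or $\eu$. By Theorem~\ref{thm:main}(a), every level-$\alpha$ test has $\beta\ge(1-\alpha)/2$ for $\epsilon\le\Lambda^{-C}\epsilon_*(|x|)$. By part~(b), one test has $\beta\le\min(1,\Lambda^C\epsilon_*(|x|)/\epsilon)$ on the whole support of the prior, for large $n$. Integrating over $\epsilon$ and using $\epsilon_*\ge1/n$ gives
\[
\bar\beta_n=\Lambda^{O(1)}\int_{s_1}^{s_2}\epsilon_*(s)\,ds .
\]
In the calibrated problem, $s_2<\sqrt{Rb_n}$ for large $n$, so the integral is a constant times $n^{-1/2}$. In the uncalibrated problem, Eq.~\eqref{eq:eu} shows that its logarithm is $-2b_n\arccosh(s_1/R)+O(\log b_n)$. Now use Eq.~\eqref{eq:bn}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

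Regard the transverse coordinate as an oscillator whose number states $\ket j$, $j\ge0$, are the Hermite--Gaussian modes of width $w$. Normalize the quadratures $X,P$ to have unit variance in $\ket0$.

The state $\rho_0$ is Gaussian and centered, with variances $(\sigma^2+R^2)/w^2$ and $w^2/\sigma^2$. Both equal $\coth g$. It is therefore thermal, with eigenvalues $p_j=(1-e^{-2g})e^{-2gj}$. The state $\rho_{\mathrm c}$ is Gaussian, with uncorrelated quadratures of variances $\vartheta\coth g$ and $\coth g$. Its mean is $s/w$ in $X$, where $s^2/w^2=2r\coth g\,\log n$.

The Weyl symbol of $\sum_je^{2uj}\ket j\bra j$ is $(1-\tanh u)\exp[\frac12(X^2+P^2)\tanh u]$. Average it against the Wigner function of $\rho_{\mathrm c}$, with $u=hg$. For $q_j=\bra j\rho_{\mathrm c}\ket j$ and $|h|<1$ this gives
\begin{equation}
\sum_jq_je^{2ghj}=Z(h)\,n^{\ell(h)},\qquad \ell(h)=\frac{r\tanh hg}{\tanh g-\vartheta\tanh hg},
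\label{eq:mgf}
\end{equation}
where $Z$ is smooth, positive and independent of $n$. Put $\Gamma(h)=\ell(h)+1-h-\gamma$. It is positive on $[0,1-\gamma]$. By Eq.~\eqref{eq:rQ}, its minimum on $[0,1/2]$ is negative if $r<r_{\mathrm Q}$ and positive if $r>r_{\mathrm Q}$.

\paragraph*{Converse.}
Choose $0<h\le1/2$ with $\Gamma(h)<0$. For any vector $\phi=\sum_j\phi_j\ket j$,
\[
\bra\phi\rho_{\mathrm c}\ket\phi\le\Bigl(\sum_j|\phi_j|\sqrt{q_j}\Bigr)^2\le2\sum_j(j+1)^2q_j|\phi_j|^2 .
\]
Let $E$ be an event and put $p=\max(\Tr\rho_0E,1/n)$. Then $\bra jE\ket j\le C\min(1,pe^{2gj})$, while Eq.~\eqref{eq:mgf} gives $q_j\le Cn^{\ell(h)}e^{-2ghj}$. Therefore
\[
\Tr\rho_{\mathrm c}E\le Cn^{\ell(h)}\sum_j(j+1)^2e^{-2ghj}\min(1,pe^{2gj})\le Cn^{\ell(h)}(\log n)^2p^h .
\]
Since $p^h\le n^{1-h}\sqrt{p/n}$, Lemma~\ref{lem:conv} applies with $\kappa=C(\log n)^2n^{\Gamma(h)}$. The companion is undetectable.

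\paragraph*{Achievability.}
Let $h$ minimize $\Gamma$ on $[0,1/2]$, so that $\Gamma(h)>0$, and put $y=\ell'(h)>0$. The first-order conditions give $y\ge1$ if $h=0$, $y=1$ if $0<h<1/2$, and $y\le1$ if $h=1/2$. In each case
\begin{equation}
-\gamma+\ell(h)-hy+\tfrac12[1+\min(y,1)]=\Gamma(h).
\label{eq:kkt}
\end{equation}
Differentiating the logarithm of Eq.~\eqref{eq:mgf} shows that, under the law proportional to $q_je^{2ghj}$, the variable $2gj$ has mean $y\log n+O(1)$ and variance $O(\log n)$. For fixed $0<\delta<y$, this law gives the window $|2gj-y\log n|\le\delta\log n$ a probability tending to one. So the tail $\{2gj\ge(y-\delta)\log n\}$ has probabilities
\[
P_0\le n^{-y+\delta}\ \text{ under }\rho_0,\qquad Q\ge c\,n^{\ell(h)-h(y+\delta)}\ \text{ under }\rho_{\mathrm c}.
\]
By Eq.~\eqref{eq:kkt}, $\epsilon Q\ge c\,n^{\Gamma(h)-\delta}\,\nu(P_0)$. Take $\delta<\Gamma(h)$. Since $\epsilon\le n^{-1/2}$, this also gives $Q\ge2\sqrt{P_0}\ge2P_0$ for large $n$. The tail starts at an index $O(\log n)$. Lemma~\ref{lem:test} with $\alpha=1/\log n$ shows that both errors tend to zero. \qed

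\begin{thebibliography}{99}

\bibitem{Tsang2016}
M.~Tsang, R.~Nair, and X.-M.~Lu, Phys. Rev. X \textbf{6}, 031033 (2016).

\bibitem{HuangLupo2021}
Z.~Huang and C.~Lupo, Phys. Rev. Lett. \textbf{127}, 130502 (2021).

\bibitem{Deshler2024}
N.~Deshler, S.~Haffert, and A.~Ashok, arXiv:2403.17988 (2024).

\bibitem{Kariya2026}
N.~Kariya, \textit{Singular Asymptotics of SPADE in Quantum Source Discrimination}, arXiv:2605.14432 (2026).

\bibitem{Guyon2006}
O.~Guyon, E.~A.~Pluzhnik, M.~J.~Kuchner, B.~Collins, and S.~T.~Ridgway, Astrophys. J. Suppl. Ser. \textbf{167}, 81 (2006).

\bibitem{Xin2026}
Y.~Xin, S.~Haffert, Y.~J.~Kim, and J.~Lin, arXiv:2607.02065 (2026).

\bibitem{Ingster1997}
Yu.~I.~Ingster, Math. Methods Statist. \textbf{6}, 47 (1997).

\bibitem{DonohoJin2004}
D.~Donoho and J.~Jin, Ann. Statist. \textbf{32}, 962 (2004).

\bibitem{Slepian}
D.~Slepian and H.~O.~Pollak, Bell Syst. Tech. J. \textbf{40}, 43 (1961);
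D.~Slepian, Bell Syst. Tech. J. \textbf{43}, 3009 (1964).

\bibitem{Soummer2003}
R.~Soummer, C.~Aime, and P.~E.~Falloon, Astron. Astrophys. \textbf{397}, 1161 (2003).

\bibitem{Widom1964}
H.~Widom, Arch. Ration. Mech. Anal. \textbf{17}, 215 (1964).

\bibitem{Bonami2017}
A.~Bonami and A.~Karoui, Appl. Comput. Harmon. Anal. \textbf{42}, 1 (2017).

\bibitem{Landau1986}
H.~J.~Landau, IEEE Trans. Inf. Theory \textbf{32}, 464 (1986).

\bibitem{Batenkov2019}
D.~Batenkov, L.~Demanet, and H.~N.~Mhaskar, Inverse Problems \textbf{35}, 015011 (2019).

\bibitem{Pensia2024}
A.~Pensia, V.~Jog, and P.-L.~Loh, IEEE Trans. Inf. Theory \textbf{70}, 389 (2024).

\bibitem{Fidelity}
H.~Araki and G.~A.~Raggio, Lett. Math. Phys. \textbf{6}, 237 (1982);
C.~A.~Fuchs and C.~M.~Caves, Open Syst. Inf. Dyn. \textbf{3}, 345 (1995).

\bibitem{FvdG}
C.~A.~Fuchs and J.~van de Graaf, IEEE Trans. Inf. Theory \textbf{45}, 1216 (1999).

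\bibitem{CaiJengJin2011}
T.~T.~Cai, X.~J.~Jeng, and J.~Jin, J. R. Stat. Soc. B \textbf{73}, 629 (2011).

\bibitem{Gessner2020}
M.~Gessner, C.~Fabre, and N.~Treps, Phys. Rev. Lett. \textbf{125}, 100501 (2020).

\bibitem{Ransford}
T.~Ransford, \textit{Potential Theory in the Complex Plane} (Cambridge University Press, Cambridge, England, 1995).

\bibitem{Hormander}
L.~H\"ormander, \textit{An Introduction to Complex Analysis in Several Variables}, 3rd ed. (North-Holland, Amsterdam, 1990).

\bibitem{Kellogg}
O.~D.~Kellogg, Math. Z. \textbf{27}, 55 (1928).

\bibitem{PolyanskiyWu}
Y.~Polyanskiy and Y.~Wu, arXiv:1902.05616 (2019).

\bibitem{Zhang2020}
J.~Zhang, H.~Li, L.-L.~Wang, and Z.~Zhang, Appl. Comput. Harmon. Anal. \textbf{48}, 539 (2020).

\end{thebibliography}
\end{document}
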